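# Lower bounds and cycles for the moving ball method for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving ball method solves a variational inequality over a convex set $C=\{f\le0\}$ by projecting onto explicit balls inside $C$. We study how far the convergence theorem of Singh and Chandok for this method can be improved. For a smooth convex $f$ satisfying Slater's condition and a Lipschitz pseudo-monotone operator, their algorithm needs $\Theta(\kappa^2\varepsilon^{-2})$ iterations in the worst case to reach relative residual $\varepsilon$. Here $\kappa$ measures how small the balls are. The lower bound persists for arbitrary nonnegative step sizes, for inertia bounded away from one, and when the problem is solved exactly on each ball. If pseudo-monotonicity is weakened to the existence of a Minty solution, the count for their algorithm becomes $\Theta(\kappa^3\varepsilon^{-2})$. Finally, convexity of $f$ cannot be weakened on the scale of power concavity. For every $p\in(0,1)$ there is a strongly pseudo-monotone problem, in a dimension depending on $p$, with $(-f)^p$ concave on $C$, on which the algorithm has a nonconstant periodic orbit.

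## 1 Introduction

Given a closed convex set $C\subseteq\mathbb R^m$ and a mapping $A:C\to\mathbb R^m$, the variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle A(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.$$

Korpelevich's extragradient method [10] uses two projections onto $C$ per iteration. For Lipschitz $A$ it reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. This bound needs only a Minty solution, which is less than pseudo-monotonicity provides; see Dang and Lan [6]. Censor et al. [4] replaced one of the projections by a projection onto a half-space. For $C=\{f\le0\}$ with smooth convex $f$, Cao and Guo [3] and Chen and Ye [5] replaced both. Their iterates may leave $C$, and the analysis in [5] assumes **Condition (T)**: $\|A(x)\|\le K\|\nabla f(x)\|$ on $\partial C$.

Auslender et al. [1] kept the iterates of a minimization method feasible by using a ball on which a quadratic upper model of $f$ is nonpositive. Zhang et al. [17] and Feng et al. [7] brought this moving ball to pseudo-monotone VIPs and dispensed with Condition (T). Singh and Chandok [14] combined it with a projection-contraction step and a line search. We know of no iteration bound for these three methods.

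We prove the following about the algorithm of [14]. The number $\kappa$, defined in (3.2), is a quantitative form of Condition (T). The first two statements concern $\kappa\ge8$ and $\varepsilon\le1/170$, with constants that depend on the parameters of the algorithm.

1. For convex $f$ and Lipschitz pseudo-monotone $A$, the worst-case iteration count has order $\kappa^2\varepsilon^{-2}$ (Theorems 3.5 and 3.7). The lower bound uses an affine monotone operator in $\mathbb R^3$ and covers all the schemes of Definition 3.6.
2. If only a Minty solution is assumed, the order is $\kappa^3\varepsilon^{-2}$ (Theorems 3.4 and 3.8). The moving ball thus separates two hypotheses that give the same extragradient bound under exact projections.
3. For pseudo-monotone $A$, the algorithm converges if $-f$ is concave on $C$. For every $p\in(0,1)$ it can cycle if only $(-f)^p$ is concave on $C$, in dimension $2\lfloor1/(1-p)\rfloor+1$ (Theorems 3.4 and 3.9).

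The proof in [14] applies the projection inequality for the ball at a solution, which need not lie in the ball. The resulting estimate [14, Lemma 3.2] is false (Example 4.1). The convergence theorem is nevertheless true, and Theorem 3.4 contains a proof.

The closest quantitative work is that of Bolte et al. [2], who obtained an $O(1/N)$ bound for moving balls in convex minimization. Our Lemma 2.2 adapts their way of comparing a subproblem with a point outside its ball. Wu et al. [15] and Yao et al. [16] study monotone VIPs by methods that linearize the constraint, and they measure a weak gap at possibly infeasible points. Slow rotations tuned to the accuracy appear in the lower bounds of Golowich et al. [8]. Richtárik and Mahran [13] observe that a large normal gradient slows a local ball method for minimization. Lasserre [11] showed that, under Slater's condition and nondegeneracy, the KKT conditions do not depend on whether a convex set is described by convex functions. Theorem 3.9 shows that convergence of the moving ball method does depend on the description.

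Section 2 collects the tools. Section 3 recalls the algorithm and proves the results, and Section 4 gives two short examples.

## 2 Preliminaries

**Definition 2.1.** The mapping $A$ is *pseudo-monotone* on $C$ if, for $x,y\in C$, the inequality $\langle A(x),y-x\rangle\ge0$ implies $\langle A(y),y-x\rangle\ge0$. It is *strongly pseudo-monotone* if the conclusion holds with $c\|y-x\|^2$ in place of $0$, for some $c>0$. A point $x^*\in C$ is a *Minty solution* if $\langle A(y),y-x^*\rangle\ge0$ for all $y\in C$.

Every solution of a pseudo-monotone VIP is a Minty solution. We write $P_Y$ for the metric projection onto a closed convex set $Y$.

**Lemma 2.1.**

(i) $\langle x-P_Y(x),y-P_Y(x)\rangle\le0$ for all $y\in Y$.

(ii) For $s,t>0$, $\ \|x-P_Y(x-tw)\|\le\max\{1,t/s\}\,\|x-P_Y(x-sw)\|$.

(iii) [12, Theorem 2.1.5] If $f$ is convex on $\mathbb R^m$ and $\nabla f$ is $\ell$-Lipschitz, then
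$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\ell}\|\nabla f(y)-\nabla f(x)\|^2 .$$

(iv) [9] The VIP of a continuous mapping on a nonempty compact convex set has a solution.

Parts (i) and (ii) are standard. For (ii), put $a=x-P_Y(x-sw)$ and $b=x-P_Y(x-tw)$. Then (i) gives $\langle a/s-b/t,a-b\rangle\le0$, and hence $(\|a\|/s-\|b\|/t)(\|a\|-\|b\|)\le0$.

Let $\nabla f$ be $\ell$-Lipschitz, let $C=\{f\le0\}$, and put $f_x(z)=f(x)+\langle\nabla f(x),z-x\rangle$. The *moving ball* at $x\in C$ is
$$B(x)=\{y:\ f_x(y)+\tfrac\ell2\|y-x\|^2\le0\}.$$
It contains $x$, and it lies in $C$ by the descent lemma. Its centre and radius are
$$c(x)=x-\frac{\nabla f(x)}\ell,\qquad r(x)=\sqrt{\frac{\|\nabla f(x)\|^2}{\ell^2}-\frac{2f(x)}\ell}.$$

**Lemma 2.2.** Let $x\in C$ with $r(x)>0$, and let $u=P_{B(x)}(x-w)$. Put $\beta=\beta(x,w)=r(x)/\max\{r(x),\|x-w-c(x)\|\}$. Then
$$u=x-\beta w-\frac{1-\beta}\ell\nabla f(x),\qquad \beta\ge\frac{r(x)}{r(x)+\|w\|},\qquad \beta\|w\|\le2r(x),\tag{2.1}$$
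and for every $z\in\mathbb R^m$,
$$2\langle x-\beta w-u,\,z-u\rangle=(1-\beta)\Big(\|u-x\|^2+\frac2\ell f_x(z)\Big).\tag{2.2}$$

*Proof.* We have $u=c(x)+\beta(x-w-c(x))$ and $\|x-c(x)\|\le r(x)$, which give (2.1). The left side of (2.2) therefore equals $\frac2\ell(1-\beta)(f_x(z)-f_x(u))$. If $\beta<1$, then $u$ lies on the boundary of $B(x)$, so $f_x(u)=-\frac\ell2\|u-x\|^2$. ∎

## 3 Main Results

We work under the following assumptions. Convexity of $f$ and pseudo-monotonicity of $A$ are stated separately where they are needed.

- **(A1)** $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^m$, the set $C=\{f\le0\}$ is nonempty and convex, and $\nabla f\ne0$ on $\{f=0\}$.
- **(A2)** $A$ is $L$-Lipschitz on $C$.
- **(A3)** There is a Minty solution $x^*$.

For convex $f$, the last part of (A1) is Slater's condition. It makes $r(x)$ positive on $C$.

**Algorithm 3.1** (Singh and Chandok [14]). Fix $\mu,\delta\in(0,1)$, $\sigma>0$, $\gamma\in(0,2)$ and $x_1\in C$.

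**Step 1.** Let $\lambda_n$ be the largest of $\sigma,\sigma\delta,\sigma\delta^2,\dots$ for which $y_n=P_{B(x_n)}(x_n-\lambda_nA(x_n))$ satisfies
$$\lambda_n\|A(x_n)-A(y_n)\|\le\mu\|x_n-y_n\|.\tag{3.1}$$
Stop if $y_n=x_n$.

**Step 2.** Put $d_n=x_n-y_n-\lambda_n(A(x_n)-A(y_n))$ and $\rho_n=\langle x_n-y_n,d_n\rangle/\|d_n\|^2$. With $t_n=\gamma\rho_n\lambda_n$, set
$$x_{n+1}=P_{B(x_n)}(x_n-t_nA(y_n)).$$

We measure accuracy by the natural residual
$$R(x)=L\|x-P_C(x-A(x)/L)\|,$$
which is continuous and vanishes exactly at solutions. We say that a problem has *size* $(L,D,\kappa)$, with $D>0$ and $\kappa\ge1$, if $\|x_1-x^*\|\le D$ and
$$\|A(x^*)\|+LD\le\kappa L\,r(x)\quad\text{for all }x\in C\text{ with }\|x-x^*\|\le D.\tag{3.2}$$
By compactness, every problem satisfying (A1)–(A3) has a size. On $\partial C$ we have $r(x)=\|\nabla f(x)\|/\ell$. So (3.2) gives Condition (T) within distance $D$ of $x^*$, with $K=\kappa L/\ell$.

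We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ depending only on $\mu,\delta,\gamma$ and $\sigma L$. We also put
$$e_n=\|x_n-y_n\|,\qquad\beta_n=\beta(x_n,t_nA(y_n)),\qquad c_0=\gamma(2-\gamma)\Big(\frac{1-\mu}{1+\mu}\Big)^2,\qquad c_1=\sqrt{1-c_0}<1 .$$

**Remark 3.1.** The line search gives $\min\{\sigma,\mu\delta/L\}\le\lambda_n\le\sigma$. By (3.1), $\langle x_n-y_n,d_n\rangle\ge(1-\mu)e_n^2$ and $(1-\mu)e_n\le\|d_n\|\le(1+\mu)e_n$. Hence
$$\frac{1-\mu}{(1+\mu)^2}\le\rho_n\le\frac1{1-\mu},\qquad \gamma(2-\gamma)\rho_n^2\|d_n\|^2\ge c_0e_n^2 .\tag{3.3}$$
In particular, $\lambda_nL$ and $t_nL$ lie between positive constants.

### 3.1 Upper bounds

**Lemma 3.2.** Assume (A1) and (A2). For every $z\in\mathbb R^m$,
$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-\beta_nQ_n-2\beta_nt_n\langle A(y_n),y_n-z\rangle+\frac{2(1-\beta_n)}\ell f_{x_n}(z),\tag{3.4}$$
where $Q_n$ does not depend on $z$ and
$$c_0e_n^2\le Q_n\le e_n^2-\|x_{n+1}-y_n\|^2 .$$
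In particular, $\|x_{n+1}-y_n\|\le c_1e_n$.

*Proof.* Put $Q_n=\|x_{n+1}-x_n\|^2+2t_n\langle A(y_n),x_{n+1}-y_n\rangle$. Then (3.4) is a rearrangement of (2.2) with $w=t_nA(y_n)$.

The lower bound is the usual projection-contraction estimate, as in [14]. Since $x_{n+1}\in B(x_n)$, Lemma 2.1(i) gives $\lambda_n\langle A(y_n),x_{n+1}-y_n\rangle\ge\langle d_n,x_{n+1}-y_n\rangle$. Therefore
$$Q_n\ge\|x_{n+1}-x_n\|^2+2\gamma\rho_n\langle d_n,x_{n+1}-x_n\rangle+2\gamma\rho_n^2\|d_n\|^2\ge\gamma(2-\gamma)\rho_n^2\|d_n\|^2\ge c_0e_n^2 .$$
Since $y_n\in B(x_n)$, Lemma 2.1(i) also gives $t_n\langle A(y_n),x_{n+1}-y_n\rangle\le\langle x_n-x_{n+1},x_{n+1}-y_n\rangle$. This is the upper bound. ∎

**Lemma 3.3.** Assume (A1) and (A2), and let $f$ be convex on $C$. Then $R(x_n)\lesssim Le_n/\beta_n$. If $y_n=x_n$, then $R(x_n)=0$.

*Proof.* Put $\alpha=\beta(x_n,\lambda_nA(x_n))$ and $z=P_C(x_n-\alpha\lambda_nA(x_n))$. Since $f_{x_n}(z)\le f(z)\le0$, identity (2.2) gives
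$$\langle x_n-\alpha\lambda_nA(x_n)-y_n,\,z-y_n\rangle\le e_n^2/2 .$$
Adding the projection inequality for $z$, tested at $y_n$, gives $\|z-y_n\|^2\le e_n^2/2$. So $\|x_n-z\|\le2e_n$, and Lemma 2.1(ii) yields $R(x_n)\lesssim Le_n/\alpha$. Finally, (2.1), (3.1) and $e_n\le2r(x_n)$ give
$$\frac1\alpha\le1+\frac{\lambda_n\|A(y_n)\|+\mu e_n}{r(x_n)}\le3+\frac2{\gamma\rho_n\beta_n}\lesssim\frac1{\beta_n}.\qquad∎$$

**Theorem 3.4.** Assume (A1)–(A3), let $f$ be convex on $C$, and let the problem have size $(L,D,\kappa)$. Then
$$\sum_nR(x_n)^2\lesssim\kappa^3L^2D^2 .$$
Hence $R(x_n)\le\varepsilon LD$ for some $n\lesssim\kappa^3\varepsilon^{-2}$, for each $\varepsilon\in(0,1]$. If $A$ is also pseudo-monotone on $C$, the algorithm stops at a solution or converges to one.

*Proof.* Put $\Delta_n=\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2$. By (3.4), $\Delta_n\ge c_0\beta_ne_n^2$. Thus $\|x_n-x^*\|\le D$ and $\sum\Delta_n\le D^2$.

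From $e_n\le\|x_{n+1}-x_n\|+c_1e_n$ we get $e_n\lesssim D$. So $\|y_n-x^*\|\lesssim D$, and (3.2) and (2.1) give
$$\|A(y_n)\|\lesssim\kappa L\,r(x_n),\qquad\beta_n\gtrsim1/\kappa.\tag{3.5}$$
By Lemma 3.3, $R(x_n)^2\lesssim L^2\Delta_n/\beta_n^3\lesssim\kappa^3L^2\Delta_n$, and we sum over $n$.

Every cluster point $\bar x$ is therefore a solution. If $A$ is pseudo-monotone, $\bar x$ is a Minty solution. Then $\|x_n-\bar x\|$ is nonincreasing, so it tends to zero. ∎

The factor $\beta_n$ in (3.4) costs one power of $\kappa$. For pseudo-monotone operators we recover it by comparing the iterates with the solution of an auxiliary VIP placed slightly inside $C$.

**Theorem 3.5.** Assume (A1)–(A3), let $f$ be convex on $\mathbb R^m$, and let $A$ be pseudo-monotone on $C$. If the problem has size $(L,D,\kappa)$ and $\varepsilon\in(0,1]$, then $R(x_n)\le\varepsilon LD$ for some $n\lesssim\kappa^2\varepsilon^{-2}$.

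*Proof.* Suppose that $R(x_n)>\varepsilon LD$ for all $n\le N$, where $N\ge2$. By Lemma 3.3 and (3.5),
$$e_n\gtrsim\beta_n\varepsilon D\gtrsim\varepsilon D/\kappa\qquad(n\le N).\tag{3.6}$$
Put $a=c_2\varepsilon D/\kappa$, with a constant $c_2\in(0,1]$ so small that $a\le(1-c_1)e_n/2$ for all $n\le N$. By (3.2) we also have $a\le r(x_n)$. Call an index $n<N$ *shallow* if $f(y_n)>-\ell a^2/2$.

*Shallow steps make progress towards $x^*$.* We claim that
$$\Delta_n+\Delta_{n+1}\gtrsim(\beta_n\varepsilon D)^2\quad\text{for every shallow }n.\tag{3.7}$$
Put $g_j=\|\nabla f(x_j)-\nabla f(x^*)\|/\ell$. Lemma 2.1(iii) gives $\frac2\ell f_{x_j}(x^*)\le-g_j^2$, so (3.4) yields
$$\Delta_j\ge c_0\beta_je_j^2+(1-\beta_j)g_j^2 .$$
Lemma 2.1(iii), with $x$ and $y$ interchanged, also gives for $y\in B(x)$
$$f(y)\le f_x(y)+\tfrac\ell2\|y-x\|^2-\tfrac\ell2\|c(y)-c(x)\|^2\le-\tfrac\ell2\|c(y)-c(x)\|^2 .$$
For shallow $n$ it follows that $\|c(y_n)-c(x_n)\|<a$. Hence $\|\nabla f(y_n)-\nabla f(x_n)\|/\ell\ge e_n-a$. Since $\|x_{n+1}-y_n\|\le c_1e_n$, we obtain
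$$g_n+g_{n+1}\ge(1-c_1)e_n-a\gtrsim\beta_n\varepsilon D .$$
Choose $j\in\{n,n+1\}$ with the larger $g_j$. If $\beta_j\le1/2$, then $\Delta_j\ge g_j^2/2$. Otherwise $\Delta_j\ge c_0e_j^2/2\gtrsim(\varepsilon D)^2$ by (3.6). This proves (3.7).

*An interior comparison point.* For $n<N$ put $\tilde y_n=y_n$ if $n$ is not shallow, and
$$\tilde y_n=y_n+\frac{a^2}{r(x_n)^2}\,(c(x_n)-y_n)$$
if it is. In the second case, $\|\tilde y_n-y_n\|\le a^2/r(x_n)\le D$ and
$$f(\tilde y_n)\le\tfrac\ell2\big(\|\tilde y_n-c(x_n)\|^2-r(x_n)^2\big)\le-\ell a^2/2 .$$
Let $z$ solve the VIP of $A$ on the convex hull of the points $\tilde y_n$. Then $f(z)\le-\ell a^2/2$ and $\|z-x^*\|\lesssim D$. By pseudo-monotonicity, $\langle A(\tilde y_n),\tilde y_n-z\rangle\ge0$ for all $n<N$.

Put $E_n=\max\{0,-2\beta_nt_n\langle A(y_n),y_n-z\rangle\}$. It vanishes unless $n$ is shallow. For shallow $n$, (3.2), (3.5) and (3.7) give
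$$E_n\lesssim\frac{\beta_n}L\big(\|A(y_n)\|+L\|\tilde y_n-z\|\big)\frac{a^2}{r(x_n)}\lesssim\beta_n\kappa a^2\lesssim(\beta_n\kappa a)^2\lesssim\Delta_n+\Delta_{n+1}.$$
Thus $\sum E_n\lesssim D^2$.

Now use (3.4) at this $z$. Since $\frac2\ell f_{x_n}(z)\le-a^2$ and $e_n\ge a$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c_0a^2+E_n .$$
Summing gives $(N-1)a^2\lesssim D^2$, that is, $N\lesssim\kappa^2\varepsilon^{-2}$. ∎

### 3.2 Lower bounds

By rescaling, it suffices to prove each lower bound for one convenient pair $L,D$. We write points of $\mathbb R^3$ as $x=(v,s)$ with $v\in\mathbb R^2$, and $J$ denotes rotation of $\mathbb R^2$ by a right angle.

**Definition 3.6.** Let $\vartheta\in[0,1)$. A *moving ball scheme with inertia at most $\vartheta$* starts from $x_0=x_1$ and $S_0=\{x_1\}$. In round $n$ it produces a finite set $S_n\subset B(x_n)$ containing $x_n$ and $x_{n+1}$. Each $u\in S_n$ either solves the VIP of $A$ on $B(x_n)$, or satisfies
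$$u=P_{B(x_n)}\Big(x_n+\vartheta_u(x_n-x_{n-1})-\sum_{w\in S_{n-1}\cup S_n}t_{u,w}A(w)\Big)$$
for some $|\vartheta_u|\le\vartheta$ and $t_{u,w}\ge0$.

The equations may be implicit, and the coefficients may be chosen with full knowledge of the problem. The class contains Algorithm 3.1 and the extragradient, Popov and proximal point methods on moving balls, with any step sizes. It does not include averaging or anchoring of the iterates.

**Theorem 3.7.** Let $\kappa\ge8$, $\varepsilon\in(0,1/2]$ and $L,D>0$. There is a problem in $\mathbb R^3$ of size $(L,D,\kappa)$ that satisfies (A1)–(A3), with $f$ convex quadratic and $A$ affine monotone, for which every moving ball scheme with inertia at most $\vartheta$ has
$$R(u)>\varepsilon LD\quad\text{for all }u\in S_n\text{ and all }n\le10^{-5}(1-\vartheta)^3\kappa^2\varepsilon^{-2}.$$

*Proof.* Take $L=D=1$, $\varrho=2/\kappa$, $\omega=2\varepsilon$, $\ell=1$ and
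$$f(v,s)=\tfrac12(s^2-\varrho^2),\qquad A(v,s)=(\omega Jv,-1),\qquad x_1=(v_1,\varrho),\quad\|v_1\|=1 .$$
Then $C$ is the slab $|s|\le\varrho$ and $x^*=(0,\varrho)$. The ball $B(v,s)$ has centre $(v,0)$ and radius $\varrho$, so (3.2) holds. Since $P_C$ changes only $s$, we have $R(v,s)\ge\omega\|v\|$.

Put $\xi_n=v_n-v_{n-1}$. By the formula for projection onto a ball, each $u=(v_u,s_u)\in S_n$ satisfies
$$v_u-v_n=\beta\vartheta_u\xi_n-h\omega J\bar v,\qquad s_u=\beta\big(s_n+\vartheta_u(s_n-s_{n-1})\big)+h.\tag{3.8}$$
Here $\beta\in[0,1]$, $h=\beta\sum_wt_{u,w}\ge0$, and $\bar v$ is a convex combination of the $v$-components of $S_{n-1}\cup S_n$. A solution of the VIP on $B(x_n)$ equals $c(x_n)-\varrho A(u)/\|A(u)\|$, so it satisfies (3.8) with $\beta=0$ and $h=\varrho/\|A(u)\|$. The second equation in (3.8) forces $h\le4\varrho$, however large the step sizes are.

Suppose that $\|v_j\|\le2$ for all $j\le n$. In these rounds $\|\bar v\|\le3$, so (3.8) and induction give
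$$\|v_u-v_j\|\le E:=\frac{12\varrho\omega}{1-\vartheta}\qquad(u\in S_j,\ j\le n).$$
Hence $\|\bar v-v_j\|\le2E$ in round $j$. Put $b_j=\langle\xi_j,v_{j-1}\rangle$, so that $b_1=0$. Since $\langle Jv_j,v_j\rangle=0$,
$$|b_{j+1}|\le\vartheta(|b_j|+E^2)+16\varrho\omega E\le\vartheta|b_j|+3E^2 .$$
Thus $|b_{j+1}|\le3E^2/(1-\vartheta)$, and
$$\big|\|v_{j+1}\|^2-\|v_j\|^2\big|\le2|b_{j+1}|+E^2\le\frac{7E^2}{1-\vartheta}=\frac{16128\,\varepsilon^2}{(1-\vartheta)^3\kappa^2}.$$
By induction, $\big|\|v_n\|^2-1\big|\le0.17$ throughout the stated range of $n$. Every $u\in S_n$ then has $\|v_u\|\ge0.9-\varrho>1/2$, so $R(u)>\varepsilon$. ∎

The balls in this proof are the largest that fit in $C$, so the bound is not caused by a poor choice of $\ell$. We next show that Theorem 3.4 is sharp.

**Theorem 3.8.** Let $\kappa\ge8$, $\varepsilon\in(0,1/170]$ and $L,D>0$. There is a problem in $\mathbb R^3$ of size $(L,D,\kappa)$ that satisfies (A1)–(A3), with $f$ convex, on which Algorithm 3.1 has $R(x_n)>\varepsilon LD$ for all $n\le c\,\kappa^3\varepsilon^{-2}$. The constant $c>0$ depends only on $\mu,\delta,\gamma$ and $\sigma L$.

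*Proof.* Take $L=5$, $D=1$, $\varrho=1/\kappa$, $\omega=10\varepsilon\le1/17$ and $\ell=1/\varrho$. Let
$$f(v,s)=-s+\frac{\max\{0,s-\varrho\}^2}{2\varrho}.\tag{3.9}$$
Then $C$ is the slab $0\le s\le(2+\sqrt3)\varrho$, and $r(v,s)^2=\varrho^2+2\varrho\min\{s,\varrho\}$. With $\hat v$ the projection of $v$ onto the disc $\|v\|\le2$, put
$$A(v,s)=\big(\omega J\hat v-s\hat v,\ \langle\hat v,v\rangle\big).$$
On $C$ the two components have Lipschitz constants at most $\sqrt5$ and $4$, so (A2) holds. We have $A(0)=0$ and $\langle A(x),x\rangle=0$ for all $x$. So $x^*=0$ is a Minty solution and (3.2) holds. Also $R(v,s)\ge\omega\|v\|$ for $\|v\|\le2$.

Start at $x_1=(v_1,0)$ with $\|v_1\|=1$. Then $\|x_n\|\le1$ for all $n$. Suppose that $\|x_n\|^2\ge3/4$ and $s_n\le\varrho\omega$. Then $\|v_n\|\ge3/4$, so $R(x_n)>5\varepsilon$. The ball $B(x_n)$ has centre $(v_n,s_n+\varrho)$, and its radius $r_n$ satisfies
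$$\varrho+s_n-\frac{s_n^2}{2\varrho}\le r_n\le2\varrho .$$

Let $w\in B(x_n)$ have $s_w\le\varrho\omega$. Then $1/2\le\|v_w\|\le2$, so $A(w)=(a,\eta)$ with $\eta\ge1/4$ and $\|a\|\le4\omega\eta$. For $t>0$, the point $u=P_{B(x_n)}(x_n-tA(w))$ is
$$u=(v_n,s_n+\varrho)-\beta\,(ta,\ \varrho+t\eta).$$
Hence $\beta t\eta\le2\varrho$ and $\|v_u-v_n\|\le8\varrho\omega$. If $\beta=1$, then $s_u\le s_n$. If $\beta<1$, then $\beta(\varrho+t\eta)\ge r_n(1-8\omega^2)$, and so
$$s_u\le\frac{s_n^2}{2\varrho}+16\varrho\omega^2\le\varrho\omega .$$

Apply this first with $w=x_n$ and then with $w=y_n$. We obtain
$$s_{n+1}\le\varrho\omega,\qquad e_n^2\le65\varrho^2\omega^2,\qquad\beta_n\le8\varrho/t_n\lesssim\varrho .$$
In (3.4) with $z=0$, both $\langle A(y_n),y_n\rangle$ and $f_{x_n}(0)$ vanish. Therefore
$$\|x_n\|^2-\|x_{n+1}\|^2=\beta_nQ_n\le\beta_ne_n^2\lesssim\varrho^3\omega^2 .$$
The induction thus continues for at least $c\,\kappa^3\varepsilon^{-2}$ steps. ∎

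### 3.3 Convexity of the constraint function

For $0<p<1$, concavity of $(-f)^p$ on $C$ is weaker than convexity of $f$ on $C$, and it becomes convexity at $p=1$. Theorem 3.4 gives convergence at $p=1$. No smaller exponent suffices in all dimensions.

**Theorem 3.9.** Let $p\in(0,1)$ and $k=\lfloor1/(1-p)\rfloor$, and fix any parameters $\mu,\delta,\sigma,\gamma$. There is a problem in $\mathbb R^{2k+1}$ satisfying (A1)–(A3) with the following properties.

(i) $C$ is compact, $(-f)^p$ is concave on $C$, and $\ell$ is the least Lipschitz constant of $\nabla f$.

(ii) $A$ is strongly pseudo-monotone, and $\sigma L$ is smaller than any prescribed positive number.

(iii) For some $x_1\in C$, Algorithm 3.1 generates a nonconstant periodic sequence.

The iterates will follow a closed curve on a flat face of $C$, slightly inside the set. There the nonconvexity of $f$ tilts the ball, and we make this tilt cancel the damping of the method. The calculation is a classical averaging argument, closed by Brouwer's theorem.

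*Proof.* **Step 1: the curve.** Write $x=(v,s)\in\mathbb C^k\times\mathbb R$, with the real inner product. Put
$$M=\operatorname{diag}(i,2i,\dots,ki),\qquad w_j=\frac2k\Big(1-\frac j{k+1}\Big),\qquad v^0=\Big(\frac{\sqrt{w_j}}j\Big)_{j=1}^k,\qquad\Gamma(\theta)=e^{\theta M}v^0 .$$
The map $M$ is skew and $\sum w_j=1$. So $\Gamma$ is a simple closed curve of unit speed, with period $2\pi$ and mean $0$. Put
$$\nu=\frac{1-p}p,\qquad b=-pM^2v^0,\qquad\psi_a(v)=1+\langle a,v-v^0\rangle,\qquad\eta=\psi_b .$$
The Fejér kernel is nonnegative, which means that $\sum w_j\cos j\theta\ge-1/k$. Since $k>p/(1-p)$,
$$\eta(\Gamma(\theta))=1-p+p\sum_jw_j\cos j\theta\ge1-p-\frac pk>0 .$$
Fix $a_0>0$ and a compact convex neighbourhood $U$ of the curve such that $\psi_a>0$ on $U$ whenever $\|a-b\|\le a_0$. For such $a$, put $\phi=\psi_a^\nu$.

**Step 2: the problem.** It depends on $a$, on $\xi\in[3/4,5/4]$, and on two small numbers: first $\tau$, and then $\varepsilon$. All estimates are uniform in $a$ and $\xi$. Constants in $O(\cdot)$ may depend on $\tau$, while those in $O_*(\cdot)$ do not. Neither kind depends on $\varepsilon$.

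Let $Z=U\times[0,1]$. Fix a smooth, compactly supported cutoff $0\le\zeta\le1$ that equals $1$ near $Z$, such that every $\psi_a$ is positive on its support. Put
$$f_0=-s+\Lambda\operatorname{dist}(x,Z)^2,\qquad f=(\zeta\phi+1-\zeta)\,f_0 .$$
The function $f_0$ is convex and satisfies Slater's condition. The set $C=\{f\le0\}=\{f_0\le0\}$ is compact and convex, contains $Z$, and lies in $\{s\ge0\}$. It shrinks to $Z$ as $\Lambda\to\infty$, so $\zeta=1$ near $C$ for all $\Lambda\ge\Lambda_0$, say. Then
$$(-f)^p=(-f_0)^p\,\psi_a^{1-p}\quad\text{on }C .$$
This is a weighted geometric mean of nonnegative concave functions, and so it is concave. Also $\nabla f=\phi\nabla f_0\ne0$ on $\{f=0\}$.

The gradient of $f$ is globally Lipschitz. Its least Lipschitz constant is continuous in $\Lambda$, tends to infinity with $\Lambda$, and is bounded uniformly in $a$ at $\Lambda_0$. For small $\varepsilon$ we may therefore choose $\Lambda\ge\Lambda_0$ so that this constant is $\ell=1/\varepsilon$. Thus (A1) and (i) hold. On $Z$, whatever the value of $\Lambda$,
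$$f=-s\phi(v),\qquad-\nabla f=(s\nabla\phi,\phi).$$

Choose a smooth function $\chi:\mathbb C^k\to[\tau^2,\tau^{-1}]$ that equals $\tau^{-1}$ for $\|v-v^0\|\le\tau$ and equals $\tau^2$ for $\|v-v^0\|\ge\tau+\tau^2$. Put $\omega=\xi\varepsilon$ and
$$A_0(v,s)=\big(-\omega Mv-sb,\ \eta(v)\big)+\varepsilon^4(v,s),\qquad A=\frac\varepsilon\sigma\,\chi(v)\,A_0 .$$
The linear part of $A_0$ is a skew map plus $\varepsilon^4I$. Hence $A_0$ is strongly monotone and $A$ is strongly pseudo-monotone. Since $A_0(0)=(0,1-p)$, the origin is the solution.

On $C$ we have $\sigma L=O(\varepsilon)$. So (A2), (A3) and (ii) hold, and the line search always accepts $\lambda_n=\sigma$. The bounds (3.3) on $\rho_n$ hold with $\sigma L$ in place of $\mu$, so $\rho_n=1+O(\varepsilon)$.

**Step 3: one projection.** Put
$$H_T(v)=\frac{T\phi(v)}{\phi(v)+T\eta(v)},\qquad S=1+\max_{a,\ v\in U}\frac{\phi(v)\|Mv\|^2}{\eta(v)^2}.$$
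Call $x=(v,s)$ *admissible* if $v$ is within distance $\varepsilon$ of the curve and $0\le s\le S\varepsilon\omega^2$. Admissible points lie in $Z$.

Let $x$ be admissible, let $w=(v+O(\varepsilon^2),O(\varepsilon^3))$, and let $T$ lie between positive constants. Consider $u=P_{B(x)}(x-\varepsilon TA_0(w))$. Functions without an argument are evaluated at $v$. We have
$$r(x)=\varepsilon\big(\phi+O(\varepsilon^2)\big),\qquad x-\varepsilon TA_0(w)-c(x)=-\varepsilon\big(O(\varepsilon),\ \phi+T\eta+O(\varepsilon^2)\big).$$
Therefore $\beta=\phi/(\phi+T\eta)+O(\varepsilon^2)<1$. With $h=\beta T$, this gives
$$h=H_T+O(\varepsilon^2),\qquad1-\beta=H_T\,\eta/\phi+O(\varepsilon^2).\tag{3.10}$$
By (2.1), $s_u-s=O(\varepsilon^3)$ and
$$v_u=v+\varepsilon\omega hMv_w+\varepsilon\big(hs_wb+(1-\beta)s\nabla\phi\big)+O(\varepsilon^5).\tag{3.11}$$
Since $u$ lies on the boundary of the ball,
$$\phi s_u=\frac{\|u-x\|^2}{2\varepsilon}-s\langle\nabla\phi,v_u-v\rangle .$$
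Inserting (3.11), we obtain
$$s_u=\varepsilon\omega^2\,\frac{H_T^2\|Mv\|^2}{2\phi}+O(\varepsilon^5).\tag{3.12}$$
As $H_T\le\phi/\eta$ and $\|Mv\|=1+O(\varepsilon)$, it follows that $0\le s_u\le S\varepsilon\omega^2$. Also $u\ne x$, so the algorithm does not stop at an admissible point.

**Step 4: one revolution.** Start at $x_1=(\Gamma(-\pi),\varepsilon\omega^2\hat s)$ with $\hat s\in[0,S]$, and run
$$N=\Big\lfloor\frac{2\pi}{\gamma\tau^2\varepsilon^2}\Big\rfloor$$
iterations. Suppose that $x_1,\dots,x_n$ are admissible. Step 3 gives $y_n$ with $w=x_n$ and $T=\chi(v_n)$. It then gives $x_{n+1}$ with $w=y_n$ and
$$T=\gamma\rho_n\chi(v_{y_n})=\gamma\chi(v_n)+O(\varepsilon).$$
Let $h_n$ be the value of $h$ in the second projection. Write $H(v)=H_{\chi(v)}(v)$ and $G(v)=H_{\gamma\chi(v)}(v)$. Both are Lipschitz on $U$. By (3.10)–(3.12), with all functions evaluated at $v_n$,
$$h_n=G+O(\varepsilon),\qquad v_{y_n}=v_n+\varepsilon\omega HMv_n+O(\varepsilon^4),$$
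$$s_{y_n}=\varepsilon\omega^2\frac{H^2\|Mv_n\|^2}{2\phi}+O(\varepsilon^4),\qquad s_n=\varepsilon\omega^2\frac{G^2\|Mv_n\|^2}{2\phi}+O(\varepsilon^4).$$
The last formula holds for $n\ge2$ and uses $v_n-v_{n-1}=O(\varepsilon^2)$. Substituting these in (3.11) and expanding the exponential to second order gives
$$v_{n+1}=e^{\varepsilon\omega h_nM}v_n+(\varepsilon\omega)^2G(v_n)F(v_n)+O(\varepsilon^5),\tag{3.13}$$
where
$$F(v)=\Big(H-\frac G2\Big)M^2v+\frac{\|Mv\|^2}{2\phi}\Big(H^2b+G^2\,\frac\eta\phi\,\nabla\phi\Big).$$
For $n=1$, (3.13) holds with error $O(\varepsilon^4)$.

Put $\theta_1=-\pi$, $\theta_{n+1}=\theta_n+\varepsilon\omega h_n$ and $z_n=e^{-\theta_nM}v_n$. Then $z_1=v^0$, and (3.13) gives $z_{n+1}-z_n=O(\varepsilon^4)$. Hence $v_n=\Gamma(\theta_n)+O(\varepsilon^2)$ for $n\le N+1$, and by induction all these iterates are admissible. Summing (3.13) as a Riemann sum, we get
$$\frac{z_{N+1}-v^0}{\varepsilon\omega}=\int_{-\pi}^{\theta_{N+1}}e^{-\theta M}F(\Gamma(\theta))\,d\theta+O(\varepsilon).\tag{3.14}$$
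Similarly, $\theta_{n+1}-\theta_n=\varepsilon\omega\,(G(v_n)+O(\varepsilon))$ gives
$$\int_{-\pi}^{\theta_{N+1}}\frac{\gamma\tau^2\,d\theta}{G(\Gamma(\theta))}=\gamma\tau^2N\varepsilon\omega+O(\varepsilon)=2\pi\xi+O(\varepsilon).\tag{3.15}$$

**Step 5: the two integrals.** Near $\theta=0$ we have $\|\Gamma(\theta)-v^0\|=|\theta|+O_*(|\theta|^3)$. In each period, the set where $\|\Gamma-v^0\|\le\tau$ is therefore an interval of length $2\tau+O_*(\tau^3)$. The set where $\tau<\|\Gamma-v^0\|<\tau+\tau^2$ has length $O_*(\tau^2)$.

The integrand in (3.15) is $\tau^2/\chi+O_*(\tau^2)$. The term $\tau^2/\chi$ lies in $(0,1]$, and it equals $1$ outside the two sets just described. With $\Theta=\theta_{N+1}+\pi$, the integral is thus $\Theta+O_*(\tau)(1+\Theta)$. Consequently
$$\theta_{N+1}=-\pi+2\pi\xi+O_*(\tau)+O(\varepsilon).\tag{3.16}$$
In particular, $\theta_{N+1}\in[\pi/4,7\pi/4]$, so the integral in (3.14) passes the point $v^0$ exactly once.

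Where $\|v-v^0\|\le\tau$, each of $H,G,\phi,\eta,\|Mv\|$ is $1+O_*(\tau)$, and $\nabla\phi=\nu a+O_*(\tau)$. Since $M^2v^0=-b/p$, on this set
$$F=\tfrac12(M^2v^0+b+\nu a)+O_*(\tau)=\tfrac\nu2(a-b)+O_*(\tau).$$
Where $\|v-v^0\|\ge\tau+\tau^2$, we have $H,G=O_*(\tau^2)$, and so $F=O_*(\tau^2)$. In between, $F=O_*(1)$. Hence (3.14) becomes
$$\frac{z_{N+1}-v^0}{\varepsilon\omega\tau\nu}=a-b+O_*(\tau)+O(\varepsilon).\tag{3.17}$$

**Step 6: closing the orbit.** On the compact convex set $\{\|a-b\|\le a_0\}\times[3/4,5/4]\times[0,S]$, consider the map
$$(a,\xi,\hat s)\longmapsto\Big(a-\frac{z_{N+1}-v^0}{\varepsilon\omega\tau\nu},\ \ \xi-\frac{\theta_{N+1}-\pi}{2\pi},\ \ \frac{s_{N+1}}{\varepsilon\omega^2}\Big).$$
It is continuous, because $N$ is fixed, $\lambda_n=\sigma$, $d_n\ne0$, and the iterates stay in $Z$, where $\Lambda$ plays no role. By (3.16) and (3.17), its first two components are within $O_*(\tau)+O(\varepsilon)$ of $b$ and $1$. Its third component lies in $[0,S]$.

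Choose $\tau$ small, and then $\varepsilon$ small. The map then sends the set into itself, so it has a fixed point by Brouwer's theorem. At that point $\theta_{N+1}=\pi$, $z_{N+1}=v^0$ and $s_{N+1}=s_1$. Thus $v_{N+1}=\Gamma(\pi)=v_1$, and $x_{N+1}=x_1$. The orbit goes once around $\Gamma$, so it is not constant. ∎

With the convex description $f_0$ of the same set $C$, and the same operator $A$, the algorithm converges from every starting point by Theorem 3.4.

## 4 Examples

**Example 4.1** (the estimate in [14, Lemma 3.2] fails). By (3.3), that estimate would imply
$$\|x_1-x^*\|^2-\|x_2-x^*\|^2\ge c_0e_1^2 .$$
Take $v\in\mathbb R$, the function $f$ of (3.9), $\ell=1/\varrho$, and the monotone operator $A(v,s)=(-s,v)$. Let $x^*=0$ and $x_1=(1,\varrho)$. The point $x_1$ is not a solution, so $e_1>0$.

By (3.4), the left side above equals $\beta_1Q_1\le\beta_1e_1^2$. By (2.1), $\beta_1t_1\|y_1\|\le2\sqrt3\,\varrho$, while $\|y_1\|\ge1-2\varrho$. Hence $\beta_1<c_0$ for small $\varrho$. This contradicts the estimate for every choice of the parameters.

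**Example 4.2** (comparison with exact projections). On the problem of Theorem 3.7, run the extragradient method with exact projections onto $C$ and step size $1/(2\omega)$. It keeps $s=\varrho$ and maps $v$ to $\frac34v-\frac12Jv$, which multiplies $\|v\|^2$ by $13/16$. So $R\le\varepsilon$ after seven iterations, for all $\kappa$ and $\varepsilon$. With moving balls, the extragradient method needs at least $10^{-5}\kappa^2\varepsilon^{-2}$ iterations for any step sizes.

## 5 Conclusion

The moving ball method needs no knowledge of the constant in Condition (T), but a quantitative form of that constant governs its running time. For convex $f$, the worst-case count of Algorithm 3.1 has order $\kappa^2\varepsilon^{-2}$ under pseudo-monotonicity and $\kappa^3\varepsilon^{-2}$ under the Minty condition. No scheme of Definition 3.6 improves the first order. On the scale of power concavity, convexity of $f$ on $C$ is the exact requirement for convergence in all dimensions.

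Theorem 3.7 concerns a class of schemes and is not a lower bound for arbitrary algorithms. We also leave open whether the orbit of Theorem 3.9 can be made attracting, and what the critical exponent $p$ is in a fixed dimension or for monotone operators.
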